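# A Welch-type Lower Bound for the Lebesgue Constant of Orthogonal Matching Pursuit for μ-coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to 1 the constant in the Lebesgue-type inequality for Orthogonal Matching Pursuit can be when no extra iterations are allowed. Let $2\le m\le 1/(20\mu)$. We prove that for every $\mu$-coherent dictionary of $N>d$ elements in $\mathbb R^d$, the best constant after $m$ steps is at least $1+c\,m\sqrt{(N-d)/(d(N-1))}$, with an absolute $c>0$. The upper bound $1+6m\mu$ shows that the order of the excess over 1 is exact whenever $\mu$ is within a constant factor of the Welch bound. For real redundant equiangular tight frames and pairs of mutually unbiased bases, in the same range of $m$, the constant lies between $1+(m-1)\mu$ and $1+6m\mu$.

***Keywords**: orthogonal matching pursuit, Lebesgue-type inequalities, coherence, Welch bound, lower bounds*

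## 1. Introduction

Lebesgue-type inequalities compare the error of a greedy algorithm with the error of best $m$-term approximation. Their sharpness is usually tested on one specially built dictionary, which leaves open whether other dictionaries do better. This paper gives a lower bound that holds for each redundant dictionary of small coherence.

Let $H$ be a real Hilbert space. A *dictionary* $\mathcal D$ is a set of unit vectors, called atoms, whose span is dense in $H$. It is *$\mu$-coherent* if
$$\mu=\sup\{|\langle a,b\rangle|:\ a,b\in\mathcal D,\ a\ne b\}.$$
We write $P_F$ for the orthogonal projection onto $\operatorname{span}F$.

ORTHOGONAL MATCHING PURSUIT (OMP). Start from $f_0=f$. At step $n$, select $g_n\in\mathcal D$ maximizing $|\langle f_{n-1},g\rangle|$ and put
$$f_n=f-P_{\{g_1,\dots,g_n\}}f .$$

Ties are broken by an arbitrary fixed rule, and we consider those $f$ for which the maxima exist. Let $\sigma_m(f)$ be the distance from $f$ to the set of linear combinations of $m$ atoms. A Lebesgue-type inequality has the form
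$$\|f_{A(m)}\|\le B(m)\,\sigma_m(f),\qquad m\le C(\mu).\tag{1}$$

Gilbert, Muthukrishnan and Strauss [1] and Tropp [2] proved (1) with $A(m)=m$ and $B(m)$ of order $\sqrt m$. Donoho, Elad and Temlyakov [3] and Temlyakov and Zheltov [4] made $B(m)$ bounded at the price of a superlinear $A(m)$. Livshitz [5] reached $A(m)=2m$, and Ye and Wei [6] lowered his constant.

**Theorem 1** ([6]). *If $1\le m\le 1/(20\mu)$, then $\|f_{2m}\|\le2.47\,\sigma_m(f)$.*

A further improvement of the constant appears in [7], and versions under the restricted isometry property appear in [8]. The negative results known to us concern the failure of exact recovery, either for particular dictionaries with $(2m-1)\mu\ge1$ [4, 9] or for partial Fourier matrices [10]. They give no information in the range of Theorem 1, where every $m$-sparse element is recovered.

The ideal form of (1) is $A(m)=m$, $B(m)=1$. To measure the distance from it, let $L_m(\mathcal D)$ be the least $B\ge1$ such that $\|f_m\|\le B\sigma_m(f)$ for all $f$. We measure redundancy by
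$$\tau(\mathcal D):=\sup\Big\{\frac{|x_g|}{\sum_{a\ne g}|x_a|}:\ g\in\mathcal D,\ \sum_a x_a a=0\Big\},$$
where $x\neq0$ is finitely supported. For a linearly independent dictionary we put $\tau=0$. Up to normalization, $\tau$ is the null space constant of order one (see [11]).

Our main result is the following.

**Theorem 2.** *For every $\mu$-coherent dictionary $\mathcal D$ and all $2\le m\le1/(20\mu)$,*
$$L_m(\mathcal D)\ge1+c_0\,m\,\tau(\mathcal D),\qquad c_0=5\cdot10^{-6}.$$
*In particular, if $\mathcal D$ consists of $N>d$ atoms in $\mathbb R^d$, then*
$$L_m(\mathcal D)\ge1+c_0\,m\sqrt{\frac{N-d}{d(N-1)}} .\tag{2}$$

The square root in (2) is Welch's lower bound for the coherence [12]. We have not tried to optimize $c_0$. For some classical dictionaries a much better constant is available.

**Theorem 3.** *Let $2\le m\le1/(20\mu)$. Suppose that $\tau(\mathcal D)=\mu>0$ and that the supremum defining $\tau$ is attained. Then*
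$$L_m(\mathcal D)\ge1+(m-1)\mu .$$
*This applies to every equiangular tight frame in $\mathbb R^d$ with more than $d$ atoms, and to every union of two or more mutually unbiased orthonormal bases of $\mathbb R^d$.*

To show that these bounds have the right order, we add an elementary upper bound.

**Theorem 4.** *For every $\mu$-coherent dictionary and $1\le m\le1/(20\mu)$,*
$$\|f_m\|\le(1+6m\mu)\,\sigma_m(f),\qquad \|f_{2m}\|\le\sigma_m(f).$$

The second inequality shows that Theorem 2 has no analogue for $2m$ steps. The first shows that $L_m(\mathcal D)-1\asymp m\mu$ for each dictionary with $\tau\asymp\mu$ in the range of Theorem 2. It also gives the order for the best possible dictionary.

**Corollary.** *Let $2\le m\le\sqrt d/29$. Then*
$$\frac{c_0}{\sqrt2}\,\frac m{\sqrt d}\ \le\ \inf_{\mathcal D}\big(L_m(\mathcal D)-1\big)\ \le\ 9\,\frac m{\sqrt d},$$
*where the infimum is over all dictionaries in $\mathbb R^d$ with at least $2d$ atoms and $m\mu\le1/20$.*

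Thus, within this class, accuracy $1+\varepsilon$ after $m$ steps requires $d\gtrsim m^2/\varepsilon^2$, however the dictionary is designed.

The proof of Theorem 2 treats the Gram matrix as the kernel of a potential. We show that a small Lebesgue constant forces an approximate maximum principle. We then sweep a multiple of one atom onto the other atoms of a linear relation. The use of equilibrium potentials to bound the swept mass is borrowed from classical potential theory, as are the Fekete points in the proof of Theorem 3 (see [13]).

## 2. Preliminary lemmas

Changing the signs of atoms does not affect $\mu$, $\tau$ or $L_m$, and we do so freely. The first lemma is standard (compare [2, 5, 6]).

**Lemma 1.** *Let $F$ be a set of $k$ atoms with Gram matrix $G$, where $(k-1)\mu<1$. The eigenvalues of $G$ differ from 1 by at most $(k-1)\mu$. If $P_F\varphi=\sum_{a\in F}x_aa$, then*
$$\max_{a\in F}|x_a|\le\frac{\max_{a\in F}|\langle\varphi,a\rangle|}{1-(k-1)\mu}.\tag{3}$$
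*If $k\le m+1$ and $m\mu\le1/20$, then each row of $G^{-1}-I$ has $\ell_1$-norm at most $1/19$, and*
$$|\langle\varphi,b\rangle|\le\tfrac19\max_{a\in F}|\langle\varphi,a\rangle|\qquad(\varphi\in\operatorname{span}F,\ b\in\mathcal D\setminus F).\tag{4}$$

*Proof.* Each row of $G-I$ has $\ell_1$-norm at most $(k-1)\mu$. Gershgorin's theorem and the Neumann series give everything except (4). Inequality (4) follows from (3), since $\frac{20}{19}k\mu\le\frac2{19}$. □

**Lemma 2.** *We always have $\tau\le\mu$. For a dictionary of $N>d$ atoms in $\mathbb R^d$, some linear relation satisfies*
$$\frac{|x_g|}{\sum_{a\ne g}|x_a|}\ge\sqrt{\frac{N-d}{d(N-1)}} .$$

*Proof.* For the first claim, take the inner product of a relation with $g$.

For the second, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the space of relations. Its trace is $N-d$, so $p:=\Pi_{gg}\ge(N-d)/N$ for some $g$. The corresponding column $x$ of $\Pi$ is a relation with $x_g=p$ and $\sum_{a\ne g}x_a^2=p(1-p)$. Hence $\sum_{a\neq g}|x_a|\le\sqrt{(N-1)p(1-p)}$, which gives the claim. □

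Let $B=(B_{ab})$ be a bounded symmetric matrix indexed by at least three points. We say that $B$ has *defect at most $\xi$* if, for all distinct $a,b,g$ and all signs $s_a,s_b,s_g$,
$$\min\{s_gs_aB_{ga},\ s_gs_bB_{gb}\}\le s_as_bB_{ab}+\xi .\tag{5}$$

**Lemma 3.** *Let $B$ have defect at most $\xi$, and put $\beta=\sup_{a\ne b}|B_{ab}|$. There are signs $s_a$ and a number $\rho\in[0,\beta]$ such that*
$$|s_as_bB_{ab}-\rho|\le\min\{\beta,3\xi\}\qquad(a\ne b).$$

*Proof.* Let $p\ge q\ge r$ be the moduli of the three entries of a triple. If the product of these entries is positive, signs turn them into $-p,q,-r$, and (5) gives $p-r\le\xi$. Otherwise signs turn them into $-p,q,r$, and (5) gives $p+r\le\xi$. So the moduli of two entries with a common index differ by at most $\xi$, and those of any two off-diagonal entries differ by at most $2\xi$.

If some triple has a nonpositive product, all the moduli are at most $3\xi$, and we take $\rho=0$. Otherwise choose signs that make the off-diagonal entries of one row positive. All off-diagonal entries are then positive, and any one of them can serve as $\rho$. □

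From here to the end of Section 4 we assume that
$$m\ge2,\qquad m\mu\le\tfrac1{20},\qquad \#\mathcal D>m,\qquad L:=L_m(\mathcal D)<1.3 .\tag{6}$$
This is no loss in Theorems 2 and 3. If $\#\mathcal D\le m$ then $\tau=0$, and if $L\ge1.3$ both conclusions hold trivially.

The next lemma is the only place where the lower bounds use the algorithm. Prescribing its first selections by a suitable input is a known device (see [9]).

**Lemma 4.** *Let $F$ consist of $m+1$ atoms, let $V\subset F$ with $\#V\ge2$, and put $A=F\setminus V$. Let $\kappa_a$ be the distance from $a$ to $\operatorname{span}(F\setminus\{a\})$. Let*
$$r=(I-P_A)\sum_{a\in V}x_aa,\qquad x_a\ne0\quad(a\in V).$$
*If $g\in V$ maximizes $|\langle r,a\rangle|$ over $a\in V$, then*
$$\min_{a\in V\setminus\{g\}}|x_a|\kappa_a\le L|x_g|\kappa_g,\tag{7}$$
$$\min_{a\in V\setminus\{g\}}|x_a|\le L^2|x_g| .\tag{8}$$
*Moreover, $\kappa_b\le L\kappa_a$ for all $a,b\in F$.*

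*Proof.* Let $K$ be the inverse of the Gram matrix of $F$, so that $K_{aa}=\kappa_a^{-2}$. Put $y_a=\langle r,a\rangle$. Since $r\perp A$,
$$x_a=\sum_{b\in V}K_{ab}y_b\qquad(a\in V).\tag{9}$$
The numbers $y_b$, $b\in V$, can be prescribed freely. By continuity, it suffices to prove (7) when $g$ is the only maximizer.

Write $A=\{a_1,\dots,a_k\}$, where $k\le m-1$. Let $e_1,\dots,e_k$ be its Gram–Schmidt orthogonalization, and put $f=r+\sum_jt_je_j$. By (4) for the set $\{a_1,\dots,a_j\}$, we have $|\langle e_j,b\rangle|\le\frac19|\langle e_j,a_j\rangle|$ for every atom $b\ne a_j$. Choose $t_k,t_{k-1},\dots,t_1$ in turn, each sufficiently large. Then OMP first selects $a_1,\dots,a_k$, and $f_k=r$.

By (4), all later selections also lie in $F$, and the next one is $g$. Since all $x_a$ are nonzero, the residual does not vanish during the first $m$ steps. Exactly one atom $a\in V\setminus\{g\}$ is therefore left unselected, and $\|f_m\|=|x_a|\kappa_a$. Omitting $g$ instead shows that $\sigma_m(f)\le|x_g|\kappa_g$. This proves (7).

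Next, let $a\neq b$ satisfy $K_{aa}\ge K_{bb}$. Apply (7) with $V=\{a,b\}$, $g=b$, $y_a=1$, and $y_b=\pm1$ chosen so that $K_{ab}y_b\le0$. By (9),
$$\sqrt{K_{aa}}\Big(1-\frac{|K_{ab}|}{K_{aa}}\Big)\le L\sqrt{K_{bb}}\Big(1-\frac{|K_{ab}|}{K_{bb}}\Big).$$
Both brackets are positive, and the left one is at least the right one. Hence $K_{aa}\le L^2K_{bb}$. This proves the last assertion, which together with (7) gives (8). □

**Lemma 5.** *After the signs of some atoms are changed, there is $\rho\in[0,\mu]$ such that*
$$|\langle a,b\rangle-\rho|\le\min\{\mu,\ 40(L^2-1)\}\qquad(a,b\in\mathcal D,\ a\ne b).$$

*Proof.* Put $\ell=L^2-1$. Let $F$ be any set of $m+1$ atoms, with Gram matrix $G$ and $K=G^{-1}$. Lemmas 1 and 4 give $|K_{aa}-K_{bb}|\le\frac{20}{19}\ell$.

Apply (8) with $V=\{a,b,g\}$ and $y=(1,1,1)$. By (9), all three coefficients lie in $[\frac{18}{19},\frac{20}{19}]$. For one of $a,b$, say $a$, we obtain
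$$K_{aa}-K_{gg}+K_{ab}-K_{gb}=x_a-x_g\le\tfrac{20}{19}\ell .$$
Thus $-K_{gb}\le-K_{ab}+\frac{40}{19}\ell$. The argument applies for all signs of the atoms, so $-K$ has defect at most $\frac{40}{19}\ell$.

By Lemma 3, after a change of signs in $F$,
$$K=\beta I-\gamma J+R,\qquad \gamma\ge0,\quad\beta\ge1,\quad |R_{ab}|\le\tfrac{120}{19}\ell .$$
Here $J$ is the matrix of ones and $\beta-\gamma$ is a diagonal entry of $K$. Put $t_b=\gamma\beta^{-1}\sum_aG_{ab}\ge0$. The off-diagonal entries of $KG=I$ give
$$|G_{ab}-t_b|\le|(RG)_{ab}|\le\tfrac{120}{19}\cdot\tfrac{21}{20}\,\ell=\tfrac{126}{19}\ell\qquad(a\ne b).$$

It follows that $G$ has defect at most $\frac{252}{19}\ell$. Indeed, if $s_g=s_a$ or $s_g=s_b$, then (5) follows by comparing two entries of one column. If $s_a=s_b=-s_g$, it follows from $-G_{ga}-G_{ab}\le\frac{252}{19}\ell$.

Every triple of atoms lies in some $F$, and the defect does not depend on signs. So Lemma 3 applies to the Gram matrix of the whole dictionary, and $3\cdot\frac{252}{19}<40$. □

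## 3. Notations

Fix the signs and the number $\rho$ from Lemma 5. Choose $\varepsilon$ with $L^2-1<\varepsilon<1$, and set
$$\eta:=40\varepsilon,\qquad\delta:=\min\{\mu,\eta\},\qquad h:=25\eta .$$
We write $O^*(t)$ for a number of modulus at most $t$.

Put $Q_{ab}:=\langle a,b\rangle$ for $a\ne b$, and $Q_{aa}:=\rho$. Then $Q_{ab}=\rho+O^*(\delta)$ for all $a,b$. For a finitely supported function $x$ on $\mathcal D$, define its *charge*, *potential* and *energy* by
$$S(x):=\sum_ax_a,\qquad q_x(b):=\sum_aQ_{ab}x_a,\qquad E(x):=\frac12\sum_bx_bq_x(b).$$
These satisfy
$$\Big\langle\sum_ax_aa,\ b\Big\rangle=(1-\rho)x_b+q_x(b),\tag{10}$$
$$q_x(b)=\rho S(x)+O^*(\delta\|x\|_1),\qquad|q_x(b)|\le\mu\|x\|_1 .\tag{11}$$

A *configuration* is a finitely supported function $u:\mathcal D\to\{0,1,-1\}$, and $|u|$ is the size of its support. We write $w\preceq u$ if $w_a\in\{0,u_a\}$ for all $a$. The indicator of an atom $g$ is $\mathbf 1_g$.

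The number $\rho$ may be much larger than $\eta$. For this reason potentials will be estimated only after a constant is subtracted.

## 4. Main lemmas

We begin with the maximum principle. It turns a one-sided bound on the support into a two-sided bound everywhere.

**Lemma 6.** *Let $w$ be a configuration with $2\le|w|\le m$, and let $|c|\le\rho/2$. Suppose that*
$$w_a(q_w(a)-c)\le h+\delta\qquad(a\in\operatorname{supp}w).$$
*Then $|q_w(b)-c|\le2h$ for every $b\in\mathcal D$.*

*Proof.* Put $p=q_w-c$ and $M=\sup_b|p(b)|$, which is finite by (11). Fix $b$, and choose a sign $s$ with $sp(b)=|p(b)|$. We claim that
$$|p(b)|\le h+14\eta+\tfrac4{19}M .\tag{12}$$

If $w_b=s$, this follows from the hypothesis. Otherwise define $x_b=s/(1+\varepsilon)$ and $x_a=w_a$ for $a\ne b$. Then $x=w+j\mathbf 1_b$ with $\frac12\le sj\le2$. With $c_1=c+j\rho$, we have
$$0\le sc_1\le\tfrac52\rho,\qquad q_x(a)=c_1+p(a)+O^*(2\delta)\quad(a\in\mathcal D).$$

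Let $V=\operatorname{supp}x$, so that $2\le\#V\le m+1$. Add a disjoint set $A$ to obtain $m+1$ atoms. Write $P_A\sum x_aa=\sum_{a\in A}z_aa$, and let $r$ be as in Lemma 4. By (3) and (10),
$$\|z\|_1\le\tfrac{20}{19}\,m\,(|c_1|+M+2\delta).$$
Since $m\rho$ and $m\delta$ are at most $1/20$, this gives
$$\rho\|z\|_1\le\frac{|c_1|+M+2\delta}{19},\qquad\delta\|z\|_1\le\frac{M+4.5\,\delta}{19}.$$

Put $c_2=c_1-\rho S(z)$ and $\zeta=M/19+3\delta$. Using $sc_1=|c_1|$ together with (10) and (11), we obtain
$$sc_2\ge-\zeta,\qquad\langle r,a\rangle=(1-\rho)x_a+c_2+p(a)+O^*(\zeta)\quad(a\in V).\tag{13}$$
We also have $|q_x|\le\frac1{10}$ by (11), and then $|q_z|\le\frac1{190}$ by (3) and (11). So $\langle r,a\rangle$ has the sign of $w_a$ for each $a\in V\setminus\{b\}$.

Since $L^2|x_b|<1$, inequality (8) shows that $b$ does not maximize $|\langle r,\cdot\rangle|$ on $V$. Hence $s\langle r,b\rangle<w_a\langle r,a\rangle$ for some $a\in V\setminus\{b\}$. Substituting (13), we get
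$$|p(b)|\le\varepsilon+(w_a-s)c_2+w_ap(a)+2\zeta .$$
The term $(w_a-s)c_2$ equals $0$ or $-2sc_2$, so it is at most $2\zeta$. Therefore $|p(b)|\le\varepsilon+h+\delta+4\zeta$, which implies (12).

Taking the supremum in (12) gives $M\le\frac{19}{15}\cdot39\,\eta\le2h$. □

Next we describe configurations that minimize a penalized energy.

**Lemma 7.** *Let $s$ be a configuration, $y$ a finitely supported function, and $\gamma\in\mathbb R$. On the set $\{u:u\preceq s\}$ consider*
$$\Phi(u)=E(u-y)+\gamma|u| .$$
*Suppose that $\Phi(u)$ cannot be decreased within this set by changing one or two coordinates of $u$. Then*
$$u_aq_{u-y}(a)\le\rho/2-\gamma\qquad(u_a\ne0).\tag{14}$$
*Moreover, there is $c$ with $|c|\le\rho/2$ such that, for $a\in\operatorname{supp}s$,*
$$s_a(q_{u-y}(a)-c)\le-\gamma+\delta\quad\text{if }u_a\ne0,\tag{15}$$
$$s_a(q_{u-y}(a)-c)\ge-\gamma-\delta\quad\text{if }u_a=0.\tag{16}$$

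*Proof.* For $a\in\operatorname{supp}s$, the only permitted increment of $u_a$ is $j_a=s_a$ if $u_a=0$, and $j_a=-s_a$ otherwise. Put $\phi_a=q_{u-y}(a)+\gamma s_a$.

Changing the coordinate $a$ adds $j_a\phi_a+\rho/2$ to $\Phi$. Hence $j_a\phi_a\ge-\rho/2$, which includes (14). If $j_a=1$ and $j_b=-1$, changing both coordinates adds $\phi_a-\phi_b+\rho-Q_{ab}$. Hence $\phi_b\le\phi_a+\delta$.

Let $c$ be the least of $\rho/2$ and the numbers $\phi_a$ with $j_a=1$. Then $|c|\le\rho/2$ and $j_a(\phi_a-c)\ge-\delta$ for every $a\in\operatorname{supp}s$. These are (15) and (16). □

The last lemma bounds the size of the configuration obtained by sweeping the mass $n$ away from an atom.

**Lemma 8.** *Let $g\in\mathcal D$, let $n$ be a positive integer, and let $u$ be a configuration with $|u|\le m$ and $u_g=0$. Suppose that $u$ minimizes*
$$E(u'-n\mathbf 1_g)+4h|u'|$$
*among all $u'\preceq u$. Then $|u|<4n$.*

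*Proof.* Suppose that $k:=|u|\ge4n$. Put $v=u-n\mathbf 1_g$, so that $\|v\|_1\le5k/4$.

*Step 1: the charge of $v$.* Let $S(v)\ne0$. Some $u_a$ has the sign of $S(v)$, because $k>n$. For this $a$, (11) and (14) give
$$\rho|S(v)|-\delta\|v\|_1\le\rho/2 .$$
Since $S(v)$ is a nonzero integer, we conclude that
$$\tfrac12\rho|S(v)|\le\tfrac54\delta k .\tag{17}$$
This is also true when $S(v)=0$.

*Step 2: an equilibrium configuration.* Let $w$ minimize $E(w)-h|w|$ over $w\preceq u$. We check that $|w|\ge2$.

If $u$ takes both signs, a pair of opposite signs has energy at most $\delta$. If $u$ takes only one sign, then $|S(v)|\ge3k/4$. In that case (17) gives $\rho\le4\delta$, and every pair has energy at most $2\rho+\delta\le9\delta$. So the minimum is at most $9\delta-2h<-h$. Configurations of size 0 or 1 give values at least $-h$, so indeed $|w|\ge2$.

Apply Lemma 7 to $w$, with $s=u$, $y=0$ and $\gamma=-h$, and then apply Lemma 6. We obtain $c$ with $|c|\le\rho/2$ such that $p=q_w-c$ satisfies
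$$|p|\le2h\ \text{ on }\mathcal D,\qquad u_ap(a)\ge h-\delta\ \text{ on }\operatorname{supp}u\setminus\operatorname{supp}w .\tag{18}$$
If $S(w)\neq0$, use (11) and (14) at an atom where $w_a$ has the sign of $S(w)$. As in Step 1, we obtain in all cases
$$\tfrac12\rho|S(w)|\le h+\delta k .\tag{19}$$

*Step 3: reciprocity.* By the symmetry of $Q$,
$$X:=\sum_aw_aq_v(a)=\sum_av_aq_w(a).$$
Apply Lemma 7 to $u$, with $s=u$, $y=n\mathbf 1_g$ and $\gamma=4h$. Summing (15) over $\operatorname{supp}w$ and using (19), we get
$$X\le(\delta-4h)|w|+h+\delta k .$$
On the other hand, (17) and (18) give
$$X=\sum_au_ap(a)-np(g)+cS(v)\ge(h-\delta)(k-|w|)-2h|w|-2hn-\tfrac54\delta k .$$
Comparing the two estimates yields
$$\big(h-\tfrac{13}4\delta\big)k-2hn\le h(1-|w|)<0 .$$
The left side is positive, because $n\le k/4$, $\delta\le h/25$ and $h>0$. This contradiction proves the lemma. □

## 5. Proofs of the theorems

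**Proof of Theorem 2.** We may assume (6) and $\tau>0$. Any linear relation with $x_g\ne0$ can be written as
$$tg=\sum_{a\in\operatorname{supp}s}\pi_as_aa,\qquad\pi_a>0,\quad\sum\pi_a=1,\tag{20}$$
where $s$ is a configuration with $s_g=0$, and $t=|x_g|/\sum_{a\ne g}|x_a|$. We shall prove that
$$mt\le1827\,\eta .\tag{21}$$

First let $m\le4$. If all $s_a$ in (20) equal $-1$, the inner product of (20) with $g$ gives $t\le\delta$. Otherwise choose $b$ with $s_b=1$. The inner product with $g-b$ then gives $t(1-\mu)\le2\delta$, since the term $a=b$ is negative. In both cases $mt\le12\eta$.

Now let $m\ge5$, and put $n=\lfloor(m-1)/4\rfloor\ge m/8$. Let $u$ minimize
$$E(u-n\mathbf 1_g)+4h|u|$$
subject to $u\preceq s$ and $|u|\le m$. Lemma 8 gives $|u|<4n\le m-1$. The size constraint therefore does not obstruct any change of one or two coordinates, and Lemma 7 applies with the whole configuration $s$. Let $c$ be the constant it provides, and put
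$$v=u-n\mathbf 1_g,\qquad\psi=ng-\sum_au_aa .$$

For $a\in\operatorname{supp}s$, formula (10) gives
$$s_a\big(\langle\psi,a\rangle+c\big)=-(1-\rho)|u_a|-s_a(q_v(a)-c)\le4h+\delta .\tag{22}$$
For $u_a=0$, the inequality is (16). For $u_a\ne0$, the middle expression is negative, since $|q_v|\le1/10$ and $\rho\le1/40$.

The inner product of (20) with $g$ gives $\rho\,|\sum\pi_as_a|\le t+\delta$. Averaging (22) with the weights $\pi_a$, we therefore obtain
$$t\langle\psi,g\rangle\le4h+\delta+\tfrac12(t+\delta).$$
Since $\langle\psi,g\rangle\ge n-\frac1{20}$, it follows that $t(n-0.55)\le101.5\,\eta$. Finally, $n-0.55\ge0.45n\ge m/18$, which proves (21).

Take the supremum over all relations and let $\varepsilon$ decrease to $L^2-1$. As $L<1.3$,
$$m\tau\le73080\,(L^2-1)\le2\cdot10^5\,(L-1).$$
This is the first assertion, and Lemma 2 gives (2). □

**Proof of Theorem 3.** We may assume (6). After changing signs, we have
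$$\mu g=\sum_{a\in W}\pi_aa,\qquad\pi_a>0,\quad\sum\pi_a=1,$$
for a finite set $W\subset\mathcal D\setminus\{g\}$. The inner product with $g$ forces $\langle a,g\rangle=\mu$ for all $a\in W$. Also $\#W>m$, because any $m+1$ atoms are linearly independent.

Put $\theta=(m-1)\mu$, and choose an $m$-element set $U\subset W$ minimizing $\|\sum_{a\in U}a\|$. Fix $a\in U$ and let $z=\sum_{b\in U\setminus\{a\}}b$. Then $\langle z,a\rangle\le\langle z,b\rangle$ for all $b\in W$. For $b\notin U$ this follows from minimality, and for $b\in U\setminus\{a\}$ it follows from $m\mu<1-m\mu$. Averaging over $b$, we get
$$\langle z,a\rangle\le\mu\langle z,g\rangle=\theta\mu .\tag{23}$$

For $r=(1-\theta)g+\sum_{a\in U}a$, this gives
$$\langle r,g\rangle=1+\mu,\qquad0<\langle r,a\rangle\le1+\mu\quad(a\in U).$$
By (7) with $V=F=U\cup\{g\}$, some $a\in U$ satisfies $\kappa_a\le L(1-\theta)\kappa_g$.

We bound $\kappa_a$ from below by the eigenvalue estimate of Lemma 1. We bound $\kappa_g$ from above by projecting $g$ onto $\sum_{b\in U}b$, whose squared norm is at most $m(1+\theta\mu)$ by (23). This yields
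$$\kappa_a^2\ge1-\frac{m\mu^2}{1-\theta},\qquad\kappa_g^2\le1-\frac{m\mu^2}{1+\theta\mu}.$$
Since $\mu\le\theta$ and $\theta+\mu=m\mu\le1/20$,
$$\frac{\kappa_a^2}{\kappa_g^2}\ge1-\frac{\theta\mu(\theta+\mu)}{(1-\theta)(1-\mu)}\ge1-\theta^2 .$$
Hence $L\ge\sqrt{(1+\theta)/(1-\theta)}\ge1+\theta$.

The coherence of a redundant equiangular tight frame equals the Welch bound, so Lemma 2 verifies the hypothesis for it. For mutually unbiased bases, $\mu=d^{-1/2}$. The expansion of an atom in another of the bases has coefficients of $\ell_1$-norm $\sqrt d$, which is the required relation. □

**Proof of Theorem 4.** Let $n\in\{m,2m\}$ and $\alpha=n\mu$. We may assume $f_n\ne0$, so that $T=\{g_1,\dots,g_n\}$ has $n$ elements. Write
$$f=\sum_{i=1}^nx_ig_i+f_n,\qquad\omega_i=|\langle f_{i-1},g_i\rangle|,\qquad\omega=\sup_{a\in\mathcal D}|\langle f_n,a\rangle| .$$

As in [5, 6], we use that the greedy correlations cannot grow much. Fix $i$, and write $f_{i-1}-f_n=P_Tf_{i-1}=\sum_jz_jg_j$. Then $z_i=x_i$, and
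$$|x_i|\ge\omega_i-\mu\|z\|_1,\qquad\omega\le\omega_i+\mu\|z\|_1,\qquad\|z\|_\infty\le\frac{\omega_i}{1-\alpha}.$$
Since $\mu\|z\|_1\le\alpha\|z\|_\infty$, we obtain
$$|x_i|\ge(1-2\alpha)\,\omega .\tag{24}$$

If $n=2m$ and $i>m$, more is true. For $j<i$ we have $f_{i-1}\perp g_j$, so $|z_j|\le\|z\|_\infty/10$. Hence $\mu\|z\|_1\le0.06\,\|z\|_\infty\le\omega_i/15$, and
$$|x_i|\ge\tfrac78\,\omega\qquad(n=2m,\ i>m).\tag{25}$$

Let $\Lambda$ be any set of $m$ atoms, and put
$$k=\#(\Lambda\setminus T),\qquad R=\sum_{a\in\Lambda\setminus T}\langle f_n,a\rangle^2,\qquad\lambda=1-(n+m)\mu .$$
Then $R\le k\omega^2$, and $R\le(1+m\mu)\|f_n\|^2$ by Lemma 1. For any coefficients $y_a$, the same lemma gives
$$\begin{aligned}\Big\|f-\sum_{a\in\Lambda}y_aa\Big\|^2&=\|f_n\|^2-2\sum_{a\in\Lambda\setminus T}y_a\langle f_n,a\rangle+\Big\|\sum_ix_ig_i-\sum_{a\in\Lambda}y_aa\Big\|^2\\&\ge\|f_n\|^2-\frac R\lambda+\lambda\sum_{g_i\notin\Lambda}x_i^2 .\end{aligned}\tag{26}$$

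For $n=2m$, the last sum has $m+k$ terms. By (24) and (25), it is at least $(0.64\,m+\frac{49}{64}k)\,\omega^2\ge1.4R$. Since $\lambda\ge0.85$, we have $1.4\lambda^2>1$. Hence $\sigma_m(f)\ge\|f_{2m}\|$.

For $n=m$, we have $\lambda=1-2\alpha\geq0.9$, and by (24) the last sum is at least $\lambda^2R$. Also
$$(1+\alpha)(\lambda^{-1}-\lambda^3)=4\alpha(1-\alpha^2)(\lambda+\lambda^{-1})\le8.05\,\alpha .$$
So (26) gives $\sigma_m(f)^2\ge(1-8.05\,\alpha)\|f_m\|^2$. By convexity, $(1-8.05\,\alpha)^{-1/2}\le1+6\alpha$ on $[0,1/20]$. □

**Proof of the Corollary.** For $N\ge2d$, the square root in (2) is at least $(2d)^{-1/2}$, which gives the lower bound. For the upper bound, take the union of the standard basis and the orthonormal discrete cosine basis. It has $2d$ atoms and $\mu\le\sqrt{2/d}$, so $m\mu\le1/20$. Theorem 4 gives $L_m-1\le6\sqrt2\,m/\sqrt d$. □

**Remark.** In Theorem 2, $\tau$ cannot be replaced by $\mu$. For $n=m$, the proof of Theorem 4 uses $m\mu$ only to bound the sum of the moduli of $m$ off-diagonal entries in a row of the Gram matrix. So a basis with exactly one non-orthogonal pair has $L_m\le1+6\mu$ throughout our range. When $\tau$ is much smaller than $\mu$, our two bounds do not determine the order of $L_m-1$.
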